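# HOW MANY BITS DOES OUTLIER REJECTION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse regression with sparse deterministic outliers is identifiable under the same condition whether the measurements are kept exactly or reduced to their signs. We ask how the attainable error changes between these two extremes, and determine it up to constants. With Gaussian noise, a fraction $\varepsilon$ of outliers of amplitude at most $R$, and the best quantizer with $K$ thresholds, the irreducible error has order $\varepsilon/(\sqrt K+K/R)$. We obtain the full finite-sample minimax rate, including the effects of sparsity and clipping. For a fixed fraction of unbounded outliers and fixed dimension, $\log_2\log N+O(1)$ bits per measurement are necessary and sufficient to match $N$ unquantized measurements. We also find the rate of uniform quantizers in terms of step and range. Finally, one dithered bit attains the unquantized rate, and logistic noise changes the floor from $\varepsilon/\sqrt K$ to $\varepsilon/K$.

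***Index Terms***— Quantization, outliers, sparsity, minimax risk, Bernstein inequalities.

## 1. INTRODUCTION

Without outliers, coarse quantization is cheap. At moderate signal-to-noise ratio one bit loses only a constant factor in accuracy, and the loss of Fisher information decays exponentially in the number of bits [1]. This paper shows that outliers change the picture.

Tsakonas, Jaldén, Sidiropoulos and Ottersten [2] studied the model $r_i=\mathbf d_i^{\rm T}\mathbf w+o_i+e_i$ **(M1)** and its one-bit version $y_i=\mathrm{sign}(r_i)$ **(M2)**. Here $\mathbf w\in\mathbb R^p$ and $\mathbf o\in\mathbb R^N$ are sparse, bounded and deterministic, and the noise is i.i.d. Gaussian. They gave a common identification condition for the two models, which tolerates almost $N/2$ outliers, and Cramér-Rao bounds of the same form. Their consistency theorem for (M2), however, assumes $o(N)$ outliers. We ask whether quantization is responsible for this gap, and how many bits it takes to close it.

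We therefore consider the intermediate model
$$y_i=\#\{\tau\in\mathcal T_i:\ \tau\le r_i\},\qquad i=1,\dots,N,\qquad\textbf{(M3)}$$
where the threshold sets $\mathcal T_i$ are known and fixed in advance. In preference measurement, (M3) replaces a binary choice by a rating scale. In analog-to-digital conversion, it describes a multi-bit converter hit by impulses.

The closest statistical results concern unquantized data. For a scalar location and outlier fraction $\varepsilon\le1/4$, Kotekal and Gao [3] obtained the rate $N^{-1/2}+\varepsilon/\sqrt{\log(e+N\varepsilon^2)}$. One-sided shifts are treated in [4] and general noise in [5]. A rate of the same form was found in [6] for regression under a different contamination model. For quantized data, [7], [8], [9] allow corruptions that depend on the noise, and such corruptions leave an error of order $\varepsilon$ even without quantization. To our knowledge, the dependence of the minimax error on the number of thresholds, the step, the clipping level and the outlier amplitude has not been determined.

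Our proofs adapt several known ideas: the comparison of exponential sums with polynomials [10], [11], moment matching for Gaussian mixtures [4], [12], Fano's method with many matched contaminations [6], and estimation by pairwise tests [13].

## 2. IDENTIFICATION & MINIMAX RISK FOR MODEL M3

Scale the known noise variance to one, and let $\phi,\Phi$ be the standard Gaussian density and distribution function. The unknowns satisfy
$$\mathbf w\in\mathcal B_w\triangleq\{\|\mathbf w\|_0\le\kappa_w,\ \|\mathbf w\|_2\le R_w\},\qquad \|\mathbf o\|_0\le\kappa_o,\qquad\|\mathbf o\|_\infty\le R,$$
with $1\le\kappa_w\le p$, $\kappa_o\ge1$, $R_w\ge1$ and $R\in[1,\infty]$. Put
$$\varepsilon\triangleq\kappa_o/N,\qquad q\triangleq\sqrt{\kappa_w\log(ep/\kappa_w)/N},$$
and assume $q\le1$.

The parameters are identifiable if every nonzero $2\kappa_w$-sparse vector $\mathbf a$ has $\mathbf d_i^{\rm T}\mathbf a\ne0$ for more than $2\kappa_o$ indices. We assume a stable form of this condition. For some $\gamma\in(0,1)$ and all $2\kappa_w$-sparse unit vectors $\mathbf a$,
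$$\sum_i(\mathbf d_i^{\rm T}\mathbf a)^2\le2N,\qquad \#\{i:|\mathbf d_i^{\rm T}\mathbf a|\ge\gamma\}\ge2\kappa_o+\gamma N.\tag{1}$$
When $R<\infty$ we also assume $\|\mathbf d_i\|_\infty\le1/\gamma$. If $\varepsilon$ is bounded away from $1/2$ and $q$ is small, these conditions hold with high probability for i.i.d. centered uniform entries of unit variance. Gaussian entries also qualify when $R=\infty$.

The design is fixed from now on. Constants $c,C$, and those implicit in $\asymp$, depend only on $\gamma$ and $R_w$.

The *risk* of a choice of quantizers is $\inf_{\hat{\mathbf w}}\sup_{\mathbf w,\mathbf o}\mathbb E\|\hat{\mathbf w}-\mathbf w\|_2$. Let $\mathcal R(K,A)$ be its infimum over threshold sets $\mathcal T_i\subset[-A,A]$ with at most $K$ elements each. By $K=\infty$ we mean that $r_i$ is observed after clipping to $[-A,A]$, so $K=A=\infty$ is (M1). Define
$$L\triangleq\log(e+\varepsilon/q),\quad S\triangleq\min(A,R),\quad M\triangleq\frac{L}{\log(e+L/S^2)},\quad\Omega(x)\triangleq\sqrt x+\frac xR .$$

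**Theorem 1.** *For all $K\in\{1,2,\dots,\infty\}$ and $A,R\in[1,\infty]$,*
$$\mathcal R(K,A)\asymp q+\frac{\varepsilon}{\Omega(\min\{K,M\})}.$$
*One equispaced quantizer, used for all measurements, attains this rate.*

**Theorem 2.** *Let $R=\infty$ and $0<\Delta\le1\le A<\infty$. The uniform quantizer with thresholds $\Delta\mathbb Z\cap[-A,A]$ has risk of order*
$$q+\varepsilon\max\{\Delta,\ \sqrt{\Delta/A},\ M^{-1/2}\}.$$

We note three consequences.

**Consistency:** The optimal risk tends to zero if and only if $q\to0$ and $\kappa_o/(KN)\to0$. In the minimax sense, the sublinearity assumption of [2] is thus necessary for every estimator and every fixed number of bits.

**The value of a bit:** As $q\to0$ with $K$ and $\varepsilon$ fixed, the rate settles at $\varepsilon/(\sqrt K+K/R)$. An extra bit lowers this floor by 3 dB when $K\ll R^2$, and by 6 dB when $K\gg R^2$. The amplitude bound, a technical assumption in [2], decides which law applies.

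**Converter design:** Fix $p$ and $\varepsilon$, and let $R=\infty$. With unrestricted range the risk has order $1/\sqrt{\min(K,\log N)}$, so matching (M1) takes $\log_2\log N+O(1)$ bits. A uniform quantizer matches (M1) exactly when $\Delta\lesssim1/\sqrt{\log N}$ and $A\gtrsim\sqrt{\log N}$. Clipping at a fixed level costs a factor $\sqrt{\log\log N}$ even at infinite resolution.

The proofs use the function $H(x)\triangleq x\log(e+x/S^2)$. The ratio $H(x)/x$ is nondecreasing, and since $x/\log x\ge\sqrt x$ for $x\ge e$,
$$1/2\le M\le L,\qquad L/2\le H(M)\le L.\tag{2}$$
We write $\|g\|_J$ for the supremum of $|g|$ on $J$, and $u_i\triangleq\mathbf d_i^{\rm T}\mathbf w+o_i$.

## 3. THE ERROR FLOOR OF A QUANTIZER

The mean of any function of $y_i$ is $g(u_i)$, where
$$g(u)=c_0+\sum_{j=1}^Kc_j\Phi(u-\tau_j).\tag{3}$$
The slope of $g$ measures sensitivity to the signal, while its supremum measures sensitivity to outliers. The following lemma bounds their ratio. Part (a) is a local, integrated form of Erdélyi's inequality for shifted Gaussians [11].

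**Lemma 1.** *Let $g$ be as in (3), with real coefficients.*

*(a) If $0<\rho\le\sqrt K$, then $|g'(x)|\le128(K/\rho)\|g\|_{[x-\rho,x+\rho]}$.*

*(b) If all $\tau_j\in\Delta\mathbb Z$ and $\Delta\le1$, then $\|g'\|_{\mathbb R}\le(2e\pi/\Delta)\|g\|_{\mathbb R}$.*

*Proof.* (a) Put $f=g'$. We first show that
$$|f'(x)|\le4(K/\rho)\|f\|_{[x-\rho,x+\rho]}.\tag{4}$$
By translation, take $x=0$. The odd part $E$ of $e^{u^2/2}f(u)$ satisfies $E'(0)=f'(0)$. It lies in the span of functions $\sinh(\lambda_ju)$ with $0<\lambda_1<\dots<\lambda_K$, where we add exponents if necessary. Expanding in power series and applying the Cauchy–Binet formula shows that
$$\Psi(z_1,\dots,z_K)=\frac{\det[\sinh(\lambda_j\sqrt{z_k})/\sqrt{z_k}]}{\prod_{k<l}(z_l-z_k)}$$
is a series of Schur polynomials with positive coefficients. It is therefore positive and nondecreasing in each $z_k\ge0$.

Interpolate at $x_k=(k-\frac12)\rho/K$, and put $z_k=x_k^2$. By Cramer's rule, the element of the span equal to one at $x_k$ and zero at the other nodes is
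$$\ell_k(u)\,\frac{\Psi(z_1,\dots,z_{k-1},u^2,z_{k+1},\dots,z_K)}{\Psi(z_1,\dots,z_K)},\qquad \ell_k(u)=\frac u{x_k}\prod_{l\ne k}\frac{u^2-x_l^2}{x_k^2-x_l^2}.$$
Its derivative at zero thus has modulus at most
$$|\ell_k'(0)|=\frac{2Kb_k}{\rho(2k-1)^2},\qquad b_k=\frac{((2K-1)!!)^2}{4^{K-1}(K-k)!\,(K+k-1)!}.$$
Wallis' inequality gives $b_1\le4/\pi$, and $b_{k+1}/b_k=(K-k)/(K+k)\le e^{-2k/K}$. Since $\rho^2\le K$, it follows that $b_ke^{x_k^2/2}\le4e^{1/8}/\pi$. Also $|E(x_k)|\le e^{x_k^2/2}\|f\|_{[-\rho,\rho]}$. Summing over $k$ gives (4), because $\sum_k(2k-1)^{-2}\le\pi^2/8$ and $\pi e^{1/8}<4$.

Next, let $u_0$ maximize $(\rho-|u|)|f(u)|$ on $[-\rho,\rho]$. Call the maximum $m_0$, which we may assume positive, and put $b=\rho-|u_0|$. Within distance $b/2$ of $u_0$ we have $|f|\le2m_0/b$. By (4), $|f'|\le32Km_0/b^2$ within distance $b/4$. Hence $|f|\ge m_0/(2b)$, with constant sign, within distance $b/(64K)$. Integrating gives $2\|g\|_{[-\rho,\rho]}\ge m_0/(64K)$. Since $m_0\ge\rho|f(0)|$, (a) follows.

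(b) The entire function $f$ is bounded on horizontal strips, and the lattice assumption gives $|f(x\pm2\pi\mathrm i/\Delta)|=e^{2\pi^2/\Delta^2}|f(x)|$. By the three-lines theorem, $|f(x+\mathrm iy)|\le e^{\pi|y|/\Delta}\|f\|_{\mathbb R}$ for $|y|\le2\pi/\Delta$. Cauchy's estimate with radius $\Delta/\pi$ yields $\|f'\|_{\mathbb R}\le(e\pi/\Delta)\|f\|_{\mathbb R}$. Landau's inequality $\|g'\|_{\mathbb R}^2\le2\|g\|_{\mathbb R}\|g''\|_{\mathbb R}$ finishes the proof. □

Both of our lower bounds use two elementary facts.

**(F1)** Consider a finite-dimensional function space with norm $\|\cdot\|_J$. A linear functional of norm at most $b$ is integration against a finitely supported signed measure on $J$ of total variation at most $2b$. This holds because the dual unit ball is the closed absolutely convex hull of the point evaluations.

**(F2)** Let $(\mathbf w,\mathbf o)$ be random, with $\mathbf w\in\mathcal B_w$, $\|\mathbf o\|_\infty\le R$ and $\mathbb E\|\mathbf o\|_0\le\kappa_o/10$. If every estimator errs by at least $\alpha/3$ with probability at least $1/4$, then the risk is at least $\alpha/20$. Indeed, by Markov's inequality the outlier budget is exceeded with probability at most $1/10$.

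**Proposition 1.** *If every $\mathcal T_i$ has at most $K<\infty$ elements, the risk is at least $c\varepsilon/\Omega(K)$. If moreover $R=\infty$ and all $\mathcal T_i\subset\Delta\mathbb Z$ with $\Delta\le1$, it is at least $c\varepsilon\Delta$.*

*Proof.* Put $J=[-R/2,R/2]$. Let $\Gamma=512\,\Omega(K)$ for the first claim and $\Gamma=2e\pi/\Delta$ for the second. Lemma 1, with $\rho=\min(R/4,\sqrt K)$ in part (a), gives $|g(t)-g(0)|\le\Gamma|t|\,\|g\|_J$ for $|t|\le R/4$.

Take $\mathbf w^0=\mathbf 0$ and $\mathbf w^1=(\alpha,0,\dots,0)$ with $\alpha=\gamma\varepsilon/(20\Gamma)$. Then $t_i=\mathbf d_i^{\rm T}\mathbf w^1$ satisfies $|t_i|\le R/4$. By (F1), on the space (3) belonging to $\mathcal T_i$, the functional $g(t_i)-g(0)$ is represented by a measure $\nu_i^+-\nu_i^-$ on $J$. Taking $g=1$ shows that the two parts have equal mass $a_i\le\Gamma|t_i|$.

Draw the $u_i$ independently, from $(\delta_0+\nu_i^+)/(1+a_i)$ under $\mathbf w^0$ and from $(\delta_{t_i}+\nu_i^-)/(1+a_i)$ under $\mathbf w^1$. The quantized data then have exactly the same law in the two cases. In both, $|o_i|\le R$, and (1) gives $\mathbb E\|\mathbf o\|_0\le\sum_ia_i\le\sqrt2\,\Gamma\alpha N\le\kappa_o/10$. Apply (F2) with the two cases equally likely. □

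## 4. EXTENSION TO FINITE SAMPLES

We now show that having more than about $M$ thresholds does not help. Many hypotheses must be made to resemble one reference law, so the outliers need a common dominating measure.

Let $\mathcal V_n$ be the space of real functions $g$ with $g'=\phi P$ for a polynomial $P$ of degree at most $n+1$. It contains $1$, $\Phi$, and $u^j\phi(u)$ for $j\le n$.

**Lemma 2.** *Let $n\ge2$, $0<\rho\le\sqrt n$ and $h=\rho/n$. There are an absolute constant $C_1\ge1$ and a probability measure $\lambda$ on $[-\rho,\rho]$ with the following property. For every centered probability measure $\beta$ on $[-h,h]$, of variance $s^2$, some signed measure $\nu$ satisfies*
$$|\nu|\le C_1(s/h)^2\lambda,\qquad\int g\,d\nu=\int g\,d\beta-g(0)\quad\text{for all }g\in\mathcal V_n.$$

*Proof.* Let $g\in\mathcal V_n$ with $\|g\|_{[-\rho,\rho]}\le1$. It is a combination of $1,\Phi,\Phi',\dots,\Phi^{(n+1)}$. By finite differences, it is a $C^1$ limit of functions (3) with $K=n+2$. Lemma 1(a) therefore gives $|g'|\le C/h$ on $[-\rho/2,\rho/2]$.

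On that interval $0\le(1-u^2/(2n))^n\le e^{-u^2/2}$. So the polynomial $P(u)(1-u^2/(2n))^n$, of degree at most $4n$, is bounded there by $C/h$. By Bernstein's ellipse inequality, a polynomial of degree $d$ bounded by one on $[-b,b]$ is bounded by $e^{d|z|/b}$ at any complex $z$. On the disc $|z|\le2h$, the ratio $\phi(z)/(1-z^2/(2n))^n$ is bounded by an absolute constant. Hence $|g'(z)|\le C/h$ on this disc, and $|g^{(j)}(0)|/j!\le C(2h)^{-j}$ for $j\ge1$.

By (F1), the functional $g^{(j)}(0)/j!$ is represented by a measure $\nu_j$ on $[-\rho,\rho]$ of variation at most $C(2h)^{-j}$. Let $\lambda$ be the normalization of $\sum_{j\ge2}h^j|\nu_j|$, whose mass is at most $C$. Since $\int|u|^jd\beta\le s^2h^{j-2}$, the measure $\nu=\sum_{j\ge2}(\int u^jd\beta)\nu_j$ has both properties. □

**Proposition 2.** $\mathcal R(\infty,A)\ge c\,(q+\varepsilon/\Omega(M))$.

*Proof. Step 1: the prior.* Take $\kappa_w$ disjoint blocks of $b=\lfloor p/\kappa_w\rfloor$ coordinates. Independently in each block, give one uniformly chosen coordinate the value $\pm\alpha/\sqrt{\kappa_w}$ with a uniform sign, where $\alpha\le1$. Given this $\mathbf w$, put $t_i=\mathbf d_i^{\rm T}\mathbf w$ and draw $u_i\sim\mu_{t_i}$ independently, for laws $\mu_t$ chosen below. Let $\mathsf P_t$ be the resulting law of a clipped measurement.

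We claim that the error condition in (F2) holds if, for some law $\mathsf P_*$ and a small absolute constant $c_1$,
$$\frac1N\sum_i\mathbb E\,\mathrm{KL}(\mathsf P_{t_i}\|\mathsf P_*)\le c_1q^2.\tag{5}$$
Round $\hat{\mathbf w}$ to the nearest of the $2b$ choices in each block. A wrong block contributes at least $\alpha^2/(2\kappa_w)$ to the squared error. So an error below $\alpha/3$ requires more than $3/4$ of the blocks to be right.

The binary divergence satisfies $\mathrm{kl}(3/4\|x)\ge c\log(1/x)$ for $x\le1/2$. If the data were drawn from $\mathsf P_*^{\otimes N}$ independently of $\mathbf w$, the number of right blocks would be $\mathrm{Bin}(\kappa_w,1/(2b))$. By Chernoff's bound, success would then have probability at most $\min(1/2,e^{-cNq^2})$. By data processing, success with probability $3/4$ forces a total divergence of at least $cNq^2$. This proves the claim.

Taking $\mu_t=\delta_t$, $\mathsf P_*=\mathsf P_0$ and $\alpha=cq$ gives the lower bound $cq$.

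*Step 2: the outliers.* For a large constant $C_2\ge4$ and a small constant $c_2\le\gamma$, set
$$n=\lceil C_2M\rceil,\quad\rho=\frac{\min(R,\sqrt n)}{10},\quad h=\frac\rho n,\quad\eta=\frac\varepsilon{100},\quad s_0^2=\frac{\eta h^2}{C_1},\quad\alpha=c_2\varepsilon h.$$
With $\lambda$ from Lemma 2, let $\mathsf P_*$ correspond to $\mu_*=(1-\eta)\delta_0+\eta\lambda$. Define $\mu_t$ in three ranges.

- For $0<|t|\le h$, let $\beta_t$ be the centered law on the two points $t$ and $-\mathrm{sign}(t)\min(h,s_0^2/|t|)$, and let $\beta_0=\delta_0$. Its variance is at most $s_0^2$, so Lemma 2 gives $\nu_t$ with $|\nu_t|\le\eta\lambda$. Put $\mu_t=(1-\eta)(\beta_t-\nu_t)+\eta\lambda$. This is a probability measure dominating $(1-\eta)\beta_t$.
- For $h<|t|\le R/2$, put $\mu_t=\mu_*$.
- For $|t|>R/2$, let $\mu_t$ be $\mu_*$ translated by $t$.

In every case $|o_i|\le R$ and
$$\Pr(o_i\ne0\mid\mathbf w)\le\eta+|t_i|/h+t_i^2/s_0^2.$$
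By (1), the average of the right side is at most $\varepsilon(1/100+\sqrt2c_2+200C_1c_2^2)$. This is at most $\varepsilon/10$ for small $c_2$.

*Step 3: the divergence.* For $|t|\le h$, the measure $\zeta=\mu_t-\mu_*=(1-\eta)(\beta_t-\delta_0-\nu_t)$ annihilates $\mathcal V_n$. The unclipped densities therefore differ by $\phi\psi$, where
$$\psi(x)=\sum_{j>n}\frac{\zeta_jx^j}{j!},\qquad\zeta_j=\int u^je^{-u^2/2}d\zeta,\qquad|\zeta_j|\le2\eta\rho^j.$$
Using $\int_{-A}^Ax^{2j}\phi\le\min(A^2,j)^j$ and $j!\ge(j/e)^j$, we get
$$\Big(\int_{-A}^A\psi^2\phi\Big)^{1/2}\le2\eta\theta^n,\qquad\theta=\frac{e\rho\min(A,\sqrt n)}n\le\frac e{10}\min\Big(1,\frac S{\sqrt n}\Big).$$
The reference density is at least $\phi/2$.

If $A>\sqrt n$, the same estimate holds on all of $\mathbb R$, and clipping cannot increase the divergence. If $A\le\sqrt n$, we must also treat the two saturation events. Because $\zeta$ annihilates $1$ and $\Phi$, the function $\phi\psi$ integrates to zero on each half-line. Each saturation probability thus changes by at most $2\eta\theta^n$, while its reference value is at least $\Phi(-A)/2\ge ce^{-n}$. In both cases, since $e\theta^2\le1/(e+n/S^2)$,
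$$\mathrm{KL}(\mathsf P_t\|\mathsf P_*)\le\chi^2(\mathsf P_t\|\mathsf P_*)\le C\varepsilon^2(e\theta^2)^n\le C\varepsilon^2e^{-H(n)}.$$

For $h<|t|\le R/2$ the divergence is zero. For $|t|>R/2$ it is at most $t^2/2$, by convexity. This last case needs $R<\infty$, and then Hoeffding's lemma shows that $t_i$ is sub-Gaussian with scale $\alpha/\gamma\le\varepsilon\min(1,R/(10n))$. By Cauchy–Schwarz,
$$\mathbb E\,t_i^2\mathbf 1\{|t_i|>R/2\}\le C\varepsilon^2e^{-n^2}\le C\varepsilon^2e^{-H(n)}.$$

Finally, $H(n)\ge C_2L/2$ by (2), while $\varepsilon\le qe^L$ and $L\ge1$. So (5) holds for large $C_2$. Since $1/h\asymp\Omega(M)$, (F2) completes the proof. □

Quantized data are a function of clipped data, so Propositions 1 and 2 give the lower bound in Theorem 1. They also give the one in Theorem 2, where $K\le3A/\Delta$.

## 5. ESTIMATOR PROPERTIES

The estimator combines comparator outputs so that their mean imitates the sign of a *noiseless* residual. Our model for a smoothed sign is
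$$G(x)=\int_0^xF,\qquad F(x)=\frac{2(1-\cos x)}{\pi x^2}=\frac1\pi\int_{-1}^1(1-|\xi|)e^{\mathrm i\xi x}d\xi.$$
The function $G$ is odd, increases to one, and satisfies $G(x)\ge c\min(1,x)$ for $x\ge0$. Also $|F(z)|,|F'(z)|\le e^{|\mathrm{Im}\,z|}$.

Put $B=R_w\sqrt{8/\gamma}$. Given thresholds $\tau_j$ common to all measurements, a *score* is a family
$$g_t(u)=\sum_jc_j(t)\,[\Phi(u-\tau_j)-\Phi(t-\tau_j)],\qquad|t|\le B.$$
Its *cost* is $V=\sum_j(\|c_j\|_{[-B,B]}+\|c_j'\|_{[-B,B]})$. It has *sharpness* $\omega\ge1$ if, for all $|t|\le B$,
$$\begin{aligned}|g_t(u)|&\le1+\gamma/8&&\text{for }|u|\le B+R,\\ \mathrm{sign}(u-t)\,g_t(u)&\ge(1-\gamma/8)\,G(\omega|u-t|)&&\text{for }|u|\le B.\end{aligned}\tag{6}$$

**Lemma 3.** *A score of sharpness $\omega$ and cost $V$ yields risk at most $C(\varepsilon/\omega+(1+V)q)$. The single threshold $0$ yields risk at most $C(\varepsilon+q)$.*

*Proof.* For $\mathbf v,\mathbf v'\in\mathcal B_w$, let $t_i=\mathbf d_i^{\rm T}(\mathbf v+\mathbf v')/2$ and $I=\{i:|\mathbf d_i^{\rm T}\mathbf v|\le B,\ |\mathbf d_i^{\rm T}\mathbf v'|\le B\}$. By (1), $I$ omits at most $\gamma N/2$ indices. Define
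$$T(\mathbf v,\mathbf v')=\frac1N\sum_{i\in I}\mathrm{sign}(\mathbf d_i^{\rm T}(\mathbf v'-\mathbf v))\sum_jc_j(t_i)\big[\mathbf 1\{r_i\ge\tau_j\}-\Phi(t_i-\tau_j)\big],$$
with $\mathrm{sign}(0)=0$. Let $D(\mathbf v)=\sup\{\|\mathbf v'-\mathbf v\|_2:T(\mathbf v,\mathbf v')\ge0\}$, and let $\hat{\mathbf w}$ minimize $D$ over $\mathcal B_w$ to within $q$. Since $T$ is antisymmetric,
$$\|\hat{\mathbf w}-\mathbf w\|_2\le\max\{D(\mathbf w),D(\hat{\mathbf w})\}\le D(\mathbf w)+q.$$

Let $Z=\sup_{\mathbf v,\mathbf v'}|T-\mathbb ET|$. For independent centered variables $|\xi_i|\le1$ and a class of index sets of VC dimension $d$, the expected supremum of their absolute sums over the class is at most $C\sqrt{Nd}$ [14]. Apply this to $\xi_i=\mathbf 1\{r_i\ge\tau_j\}-\Phi(u_i-\tau_j)$, after writing
$$c_j(t)=c_j(-B)+\int_{-B}^Bc_j'(x)\mathbf 1\{t\ge x\}\,dx.$$
The index sets that arise are intersections of at most six halfspaces with $2\kappa_w$-sparse normals. By Sauer's lemma and a union over supports, their VC dimension is at most $CNq^2$. Hence $\mathbb EZ\le CVq$.

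Now suppose $T(\mathbf w,\mathbf v)\ge0$, and put $x=\|\mathbf v-\mathbf w\|_2$. Then
$$\frac1N\sum_{i\in I}\mathrm{sign}(\mathbf d_i^{\rm T}(\mathbf w-\mathbf v))\,g_{t_i}(u_i)\le Z.$$
If $o_i=0$, then $u_i-t_i=\mathbf d_i^{\rm T}(\mathbf w-\mathbf v)/2$ and the term is nonnegative. By (1), at least $(\varepsilon+\gamma/2)N$ such terms have $|u_i-t_i|\ge\gamma x/2$. The outlier terms have $|u_i|\le B+R$. So (6) gives
$$(1-\gamma/8)(\varepsilon+\gamma/2)\,G(\omega\gamma x/2)\le(1+\gamma/8)\varepsilon+Z.\tag{7}$$

Note that $\varepsilon+\gamma/2\le1/2$ by (1). If $Z\le\gamma/8$, then (7) implies $G(\omega\gamma x/2)\le1-\gamma/2$. Thus $\omega x\le C$, so $G(\omega\gamma x/2)\ge c\omega x$, and (7) gives $x\le C(\varepsilon+Z)/\omega$. If $Z>\gamma/8$, then $x\le2R_w\le CZ$. Therefore $D(\mathbf w)\le C(\varepsilon/\omega+Z)$, which proves the first claim.

For the second, use $g_t(u)=\Phi(u)-\Phi(t)$. The same argument replaces (7) by $\gamma^2\phi(B)x/4\le\varepsilon+Z$. □

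It remains to build a sharp score at small cost. Put $\Delta_n=\min\{1/(32\sqrt n),A/n\}$.

**Lemma 4.** *There are constants $n_0,C_3$ such that, for $n\ge n_0$ and $\Delta\in[\Delta_n/2,\Delta_n]$, the thresholds $0,\Delta,\dots,n\Delta$ admit a score with $\omega\ge c\,\Omega(n)$ and $V\le e^{C_3H(n)}$.*

*Proof.* Set $\rho=\min(B+R,4\sqrt n)$, $\omega=n/(80\rho)$ and $z_0=2\Delta\rho\le1/4$. Then $\omega\asymp\Omega(n)$ and $\sqrt n/320\le\omega\le n$.

On $|z|\le2z_0$ we have $|\log(1+z)|\le8\Delta\rho$. Hence the analytic function
$$F\big(\omega(\Delta^{-1}\log(1+z)-t)\big)=\sum_{k\ge0}a_k(t)z^k$$
is bounded there by $e^{n/10}$, and its $t$-derivative by $\omega e^{n/10}$. Cauchy's estimate gives
$$|a_k(t)|,\ |a_k'(t)|/\omega\le e^{n/10}(2z_0)^{-k}.\tag{8}$$
Let $P_t(u)=\sum_{k\le n}a_k(t)(e^{\Delta u}-1)^k$. We claim that
$$|P_t(u)-F(\omega(u-t))|\le3e^{-n/2+u^2/4},\qquad|u|\le B+R.\tag{9}$$
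If $|u|\le\rho$, then $|e^{\Delta u}-1|\le z_0$, and the omitted tail is at most $e^{n/10}2^{-n}\le e^{-n/2}$. Otherwise $|u|>\rho=4\sqrt n$, and $|e^{\Delta u}-1|/(2z_0)\le\frac14e^{2|u|/\rho}$. Then (8) gives $|P_t(u)|\le\frac43e^{n/10+u^2/8}$, and (9) follows because $u^2/8\ge2n$.

Define
$$g_t(u)=\omega\int_t^ue^{(t^2-x^2)/2}P_t(x)\,dx.$$
This is a score, since $e^{-x^2/2+\tau_jx}=\sqrt{2\pi}\,e^{\tau_j^2/2}\phi(x-\tau_j)$ for $\tau_j=j\Delta$. By (9), up to an error of at most $C\omega e^{-n/2}\min(1,|u-t|)$, it equals
$$\int_0^{\omega(u-t)}e^{-t\xi/\omega-\xi^2/(2\omega^2)}F(\xi)\,d\xi.$$
The exponential weight is at most $e^{B^2/2}$. As $\omega\to\infty$ it tends to one, uniformly for bounded $\xi$ and $|t|\le B$. Since $F$ is integrable,
$$|g_t(u)-G(\omega(u-t))|\le o(1)\min(1,\omega|u-t|)$$
as $n\to\infty$, uniformly in $t,u,A,R,\Delta$. This proves (6) for $n\ge n_0$.

Expanding the binomials and using (8) and $\tau_j^2\le n$ gives $V\le(C/z_0)^n$. Finally,
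$$1/z_0\le C\max(1,\sqrt n/A)\max(1,\sqrt n/R)\le C(e+n/S^2),$$
so $V\le e^{C_3H(n)}$. □

*Proof of the upper bounds.* For Theorem 1, let $m=\min(K,M)$ and $n=\lfloor c_3m\rfloor$, with $c_3=\min\{2^{-10},1/(2C_3)\}$. If $n<n_0$, then $\Omega(m)\le C$ and the threshold $0$ suffices. Otherwise, Lemma 4 uses $n+1\le K$ thresholds in $[0,A]$, and (2) gives $V\le e^{L/2}$. Since $\Omega(m)\le2L$,
$$qe^{L/2}=(eq+\varepsilon)e^{-L/2}\le eq+\varepsilon/L\le eq+2\varepsilon/\Omega(m).$$
Lemma 3 now gives the result.

For Theorem 2, take $m=\min(\Delta^{-2},A/\Delta,M)$ and define $n$ in the same way. If $n\ge n_0$, then $\Delta\le\Delta_n$, so some integer multiple of $\Delta$ lies in $[\Delta_n/2,\Delta_n]$. The quantizer thus contains the thresholds that Lemma 4 needs, and the same argument applies. □

Like the exact maximum likelihood estimator of [2], this estimator searches over sparse vectors, and we make no claim of computational efficiency.

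## 6. EXTENSION TO DITHER AND LOGISTIC NOISE

The floor $\varepsilon/\sqrt K$ rests on two features of the model: the outliers may depend on the thresholds, and the noise is Gaussian. Changing either one changes the answer.

**Theorem 3.** *(a) Let $y_i=\mathrm{sign}(r_i-\vartheta_i)$, where the $\vartheta_i\in[-A,A]$ are i.i.d., independent of the noise, known to the estimator, and drawn after $(\mathbf w,\mathbf o)$ is fixed. For a suitable law of $\vartheta_i$, the risk has the same order as $\mathcal R(\infty,A)$.*

*(b) Consider (M3) with standard logistic noise, $A=R=\infty$ and $K<\infty$. Then*
$$c\varepsilon/K\le\mathcal R(K,\infty)\le C\varepsilon/K+C_Kq,$$
*where $C_K$ may also depend on $K$.*

*Proof.* (a) The proof of Proposition 2 covers randomized estimators, so it gives the lower bound. For the upper bound, draw $\vartheta_i$ uniformly from the $n+1$ thresholds of Lemma 4. In $T$, replace $\mathbf 1\{r_i\ge\tau_j\}$ by $(n+1)\mathbf 1\{\vartheta_i=\tau_j,\ r_i\ge\tau_j\}$. Expectations are unchanged, and the bound on $\mathbb EZ$ grows by a factor $n+1\le e^{H(n)}$. Repeat the proof of Theorem 1 with $m=M$, and with $C_3+1$ in place of $C_3$.

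(b) Replace $\Phi$ by $\Lambda(u)=1/(1+e^{-u})$. A function (3) becomes $g(u)=f(e^{u/2})$, where
$$f(x)=c_0+\sum_j\frac{c_jx^2}{x^2+a_j^2},\qquad a_j=e^{\tau_j/2}.$$
For such $f$, the rational Bernstein inequality [15] states that $|f'(x)|\le\|f\|_{\mathbb R}\sum_j2a_j/(x^2+a_j^2)$. Hence $\|g'\|_{\mathbb R}\le(K/2)\|g\|_{\mathbb R}$, and the proof of Proposition 1 applies with $\Gamma=K$.

Lemma 3 holds with $\Lambda$ in place of $\Phi$, and its second claim covers bounded $K$. For large $K$, let $P$ be the degree-$K$ Taylor polynomial of $G(Kx/10)$ at zero. Cauchy's estimate on $|x|=2$ gives
$$|P(x)-G(Kx/10)|\le Ke^{K/5}2^{-K}|x|,\qquad|x|\le1.$$
So $P(\Lambda(u)-\Lambda(t))$ satisfies (6) with $\omega=\Lambda'(B)K/10$, even with $\gamma/16$ in place of $\gamma/8$.

Each $\Lambda^{(j)}$ is a polynomial in $\Lambda$ of degree exactly $j+1$. Therefore
$$P(\Lambda(u)-\Lambda(t))=\sum_{j<K}b_j(t)[\Lambda^{(j)}(u)-\Lambda^{(j)}(t)]$$
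with smooth $b_j$. Replace the derivatives by finite differences on the thresholds $0,\Delta,\dots,(K-1)\Delta$. As $\Delta\to0$, the change is $o(1)\min(1,|u-t|)$, uniformly in $u$ and $|t|\le B$. For small $\Delta$ we obtain a score of sharpness $\omega$ and cost $C_K$, and Lemma 3 completes the proof. □

In preference measurement, part (b) separates two models that are often treated as interchangeable. Refining a rating scale reduces the unavoidable error like $1/K$ under the ordered logit model, but only like $1/\sqrt K$ under the ordered probit model.
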